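\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\Iacc}{I_{\rm acc}}
\newcommand{\Pc}{{\rm P_c}}
\newcommand{\Pbl}{P^{\rm bl}}

\begin{document}
\title{Quantum list decoding of random codes:\\ a dichotomy and a jump at the Holevo information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study list decoding of random codes over classical-quantum channels with a finite input alphabet and a finite-dimensional output. The main result is a one-shot dichotomy for independent and identically distributed codewords. Up to a factor polylogarithmic in the code size and the dimension, the optimal average success probability is attained either by a decoder that outputs one message or by a measurement that does not depend on the codebook. For memoryless channels and codes with i.i.d.\ letters, this determines the exponent of the required list size. It is zero at rates $R$ below the Holevo information, and it is $R$ minus the accessible information at rates above it. Hence it jumps unless the output states in use commute. In the same setting we derive the exact single-letter exponent of the average success probability. When the information variance is positive, we also show that lists with an exponent below the jump bring no gain even in the second-order regime.
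\end{abstract}

\section{Introduction}
A list decoder, in the sense of Elias \cite{Elias} and Wozencraft \cite{Wo}, returns $L$ out of $N$ messages and succeeds when the transmitted one is among them. For a classical memoryless channel, the largest achievable value of $\frac1n\log\frac NL$ is the ordinary capacity \cite{SGB,Nish}. Hayashi \cite{Hay} proved the same statement, with a strong converse, for classical-quantum channels. His direct part takes an ordinary code and assigns $L$ messages to each codeword. The receiver of such a code still identifies the codeword uniquely.

Classically this repetition is unnecessary. A random code of rate $R$ above the mutual information $I$ can be decoded with a list of about $e^{n(R-I)}$ messages (see, e.g., \cite{Mer}). Thus a receiver who cannot decode still extracts $nI$ nats, and a small excess in the rate costs only a small list. The capacity theorem leaves open whether a quantum receiver can do the same.

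In this paper, we show that this is impossible unless the output states commute, and we determine what the receiver can do instead. We call a decoder \emph{blind} when its measurement is chosen independently of the codebook, so that the codebook enters only the classical post-processing. Theorem \ref{t1} states that, for a random code over an arbitrary finite-dimensional channel, no list decoder is substantially better than both the best unique decoder and the best blind decoder. For a memoryless channel with Holevo information $I$ and accessible information $\Iacc$, it follows that the exponent of the required list size is
\begin{align}
0\quad\text{for } R<I,\qquad\qquad R-\Iacc\quad\text{for } R>I. \label{jump}
\end{align}
As soon as the rate exceeds $I$, the whole advantage of collective measurements in this exponent disappears, and measuring each letter separately is optimal. We also obtain the exact strong converse exponent (Theorem \ref{t2}) and the shape of the transition (Theorem \ref{t3}).

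A different gap between classical and quantum list decoding was found by Dalai, Girardi \& Lami \cite{DGL} for zero-error codes over pure-state channels. The jump (\ref{jump}) is rather a form of information locking \cite{DHLST,HLSW}. For Haar-random unitary encodings, a sharp transition between decoding and locking was proved by Dupuis et al.\ \cite{DFHL}. Closest to our setting, Lupo \& Lloyd \cite{LL1,LL2} bounded the accessible information of random product codes for special ensembles. Their estimates already exhibit a drop once the number of codewords exceeds the typical output dimension, with a second-moment quantity in place of $\Iacc$. For mixed states, this dimension is exponentially larger than $e^{nI}$. Winter \cite{Win} bounded the min-entropy left by a measurement on the full product ensemble, which corresponds to our blind decoder.

The main difficulty is that the measurement depends on the codebook, while the number of codewords may be far smaller than the dimension. Hence a union bound over a net of measurement vectors is useless. We replace each measurement vector by a Gibbs state generated by comparatively few codewords, and test the remaining codewords against this state. The replacement is the matrix exponentiated gradient method \cite{TRW}, as used in online learning of quantum states \cite{ACHKN}. The counting that follows is the sample compression argument of Littlestone \& Warmuth \cite{LW}. For rank-one matrices, related estimates are known from the theory of $\Lambda(p)$ sets and restricted isometries \cite{Bou,RV}.

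\section{Main results}
A channel $W$ maps each $x$ in a finite set $\cX$ to a density matrix $W_x$ on a space $\cH$ of dimension $d$. We fix a distribution $p$ on $\cX$, write $X$ for a random variable with this distribution, and put $W_p\defeq\E W_X$. After discarding unused letters and dimensions, we assume that $p(x)>0$ for all $x$ and that $W_p$ is invertible. Logarithms are natural, and POVMs have finitely many outcomes.

For an encoder $\varphi=(x_1,\ldots,x_N)\in\cX^N$ and an integer $1\le L\le N$, the optimal success probability of $L$-list decoding is
\begin{align*}
\Pc(\varphi,L)\defeq\max_M\frac1N\sum_{S}\sum_{i\in S}\Tr W_{x_i}M_S ,
\end{align*}
where $M=\{M_S\}$ is a POVM indexed by the $L$-element subsets $S$ of $\{1,\ldots,N\}$. In the random code, $x_1,\ldots,x_N$ are drawn independently from $p$. The optimal average success probabilities of general and blind decoders are
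\begin{align*}
P(N,L)&\defeq\E\,\Pc(\varphi,L),\\
\Pbl(N,L)&\defeq\sup_{\{M_y\}}\E\sum_y\max_{|S|=L}\frac1N\sum_{i\in S}\Tr W_{x_i}M_y .
\end{align*}
In the second line, the POVM is chosen before the code is drawn. We also put
\begin{align*}
\kappa\defeq 7+2\bigl(1+\log(N+1)\bigr)\log d,\qquad K\defeq4+\kappa\log L .
\end{align*}

\begin{thm}\label{t1}
For any $W$, $p$ and $1\le L\le N$,
\begin{align}
\max\{P(N,1),\Pbl(N,L)\}\le P(N,L)\le 5K\bigl[(e+\log d)P(N,1)+2\Pbl(N,L)\bigr]. \label{dich}
\end{align}
\end{thm}

Next, consider $n$ uses of the channel, $W^{(n)}_{x^n}\defeq W_{x_1}\otimes\cdots\otimes W_{x_n}$, with the input distribution $p^n$. Quantities for this pair carry the subscript $n$. When $\log N=O(n)$, we have $K_n=O(n^3)$, so the factors in (\ref{dich}) are polynomial in $n$.

Let $I_M$ be the mutual information of the distribution $p(x)\Tr W_xM_y$. The Holevo information, the accessible information and the information variance are
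\begin{align*}
I(p,W)&\defeq\E\Tr W_X(\log W_X-\log W_p),\qquad \Iacc(p,W)\defeq\sup_M I_M,\\
v&\defeq\E\Tr W_X(\log W_X-\log W_p)^2-I(p,W)^2 .
\end{align*}
The inequality $\Iacc(p,W)\le I(p,W)$ is strict unless all $W_x$ commute \cite{Ho73}. For $\alpha>1$, we use the R\'enyi versions
\begin{align*}
\tilde I_\alpha&\defeq\inf_{\sigma}\frac1{\alpha-1}\log\E\Tr\bigl(\sigma^{\frac{1-\alpha}{2\alpha}}W_X\sigma^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha,\\
I^{\rm acc}_\alpha&\defeq\sup_M\frac{\alpha}{\alpha-1}\log\sum_y\bigl(\E(\Tr W_XM_y)^\alpha\bigr)^{1/\alpha},
\end{align*}
where $\sigma$ runs over invertible states on $\cH$ and $M$ over POVMs on $\cH$. They define two exponents:
\begin{align*}
\xi(r)\defeq\sup_{\alpha>1}\frac{\alpha-1}{\alpha}(r-\tilde I_\alpha),\qquad
\xi_{\rm acc}(r)\defeq\sup_{\alpha>1}\frac{\alpha-1}{\alpha}(r-I^{\rm acc}_\alpha).
\end{align*}

\begin{thm}\label{t2}
Let $1\le L_n\le N_n$, $\frac1n\log N_n\to R<\infty$ and $\frac1n\log L_n\to\lambda$. Then
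\begin{align}
\lim\frac{-1}{n}\log P_n(N_n,L_n)=\min\{\xi(R),\ \xi_{\rm acc}(R-\lambda)\}. \label{expo}
\end{align}
If $R>I(p,W)$ and $R-\lambda>\Iacc(p,W)$, this exponent is positive. If $R<I(p,W)$ or $R-\lambda<\Iacc(p,W)$, then $P_n(N_n,L_n)\to1$.
\end{thm}

\begin{thm}\label{t3}
Assume that $v>0$, that $\log N_n=nI(p,W)+z\sqrt{nv}+o(\sqrt n)$ for a real number $z$, and that
$\varlimsup\frac1n\log L_n<I(p,W)-\Iacc(p,W)$. Then
\begin{align*}
\lim P_n(N_n,L_n)=\lim P_n(N_n,1)=1-\Phi(z),
\end{align*}
where $\Phi$ is the standard normal distribution function.
\end{thm}

To compare with \cite{Hay}, let $C_{\rm rand}(W,\lambda)$ be the supremum of $R-\lambda$ over all $R\ge\lambda$ such that $P_n(\lceil e^{nR}\rceil,\lceil e^{n\lambda}\rceil)\to1$ for some input distribution $p$. If arbitrary codes are allowed, the corresponding supremum is $C(W)=\max_pI(p,W)$ for every $\lambda\ge0$. Also, let $\Iacc(\varphi)$ be the accessible information of the uniform ensemble of the output states of a code $\varphi$.

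\begin{cor}\label{c1}
For every $\lambda\ge 0$,
\begin{align*}
C_{\rm rand}(W,\lambda)=\max\Bigl\{C(W)-\lambda,\ \sup_p\Iacc(p,W)\Bigr\}.
\end{align*}
For the random code of rate $R$ drawn from $p^n$, the quantity $\frac1n\Iacc(\varphi)$ converges in probability to $R$ if $R<I(p,W)$, and to $\Iacc(p,W)$ if $R>I(p,W)$.
\end{cor}

The first assertion is immediate from Theorem \ref{t2}. For the second, we use
\begin{align*}
\Pc(\varphi,L)\log\frac NL-\log2\le\Iacc(\varphi)\le\log N-(1-\Pc(\varphi,L))\log L .
\end{align*}
The left side is Fano's inequality for lists. The right side holds because the messages with posterior probability above $1/L$ form a list of size less than $L$. We take $L=1$ when $R<I(p,W)$. When $R>I(p,W)$, we let $\lambda$ approach $R-\Iacc(p,W)$ from either side (the lower bound is trivial if $\Iacc(p,W)=0$).

The direct parts of the theorems are easy, and we give them here. The left inequality in (\ref{dich}) holds by definition. If $R<I(p,W)$, then $P_n(N_n,1)\to1$ by the random coding theorem \cite{Ho98,SW}. If $R-\lambda<\Iacc(p,W)$, choose $M$ and $\delta>0$ with $I_M-\delta>R-\lambda$, and apply $M$ to each letter. List the codewords whose likelihood ratio against the average output distribution is at least $e^{n(I_M-\delta)}$. The transmitted codeword is listed with probability tending to $1$. The expected number of other listed messages is at most $N_ne^{-n(I_M-\delta)}=o(L_n)$, so $P_n(N_n,L_n)\to1$ by Markov's inequality.

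For Theorem \ref{t3}, we use the bound of Hayashi \& Nagaoka \cite{HN}: for any matrices $0\le T_x\le I$ and any $c>0$,
\begin{align}
1-P(N,1)\le(1+c)\,\E\Tr W_X(I-T_X)+(2+c+c^{-1})N\,\E\Tr W_pT_X . \label{hn}
\end{align}
By \cite{TH,Li}, for each $\epsilon\in(0,1)$ there are tests for $n$ uses such that the first expectation is at most $\epsilon$ and the second is at most $\exp(-nI(p,W)-\sqrt{nv}\,\Phi^{-1}(\epsilon)+O(\log n))$. Letting $n\to\infty$, and then $\epsilon\downarrow\Phi(z)$ and $c\downarrow0$, we get $\varliminf P_n(N_n,1)\ge1-\Phi(z)$.

It remains to prove the right inequality in (\ref{dich}), the formula (\ref{expo}) with its positivity, and the upper bound in Theorem \ref{t3}.

\begin{rem}
Changing one codeword changes $\Pc(\varphi,L)$ by at most $1/N$. By McDiarmid's inequality, $\Pc(\varphi,L)\le P(N,L)+\epsilon$ except with probability $e^{-2N\epsilon^2}$. Hence, in the converse region of Theorem \ref{t2}, the codes with success probability above a fixed positive constant have doubly exponentially small probability.
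\end{rem}

\section{Proof of Strong Converse Part}\label{s3}
In this section, we prove the right inequality in (\ref{dich}). The definition of $P(N,L)$ makes sense for any family $V=\{V_x\}$ of positive semidefinite matrices in place of $W$, and we then write $P(N,L|V)$. For $0<\eta\le1$, let $\cT_\eta$ be the set of functions $t:\cX\to[0,1]$ with $\E\,t(X)\le\eta$. We introduce two hypothesis testing quantities:
\begin{align*}
\gamma(\eta)&\defeq\max\bigl\{\E\Tr W_XT_X \bigm| 0\le T_x\le I,\ \E\,T_X\le\eta I\bigr\},\\
\beta(\eta|V)&\defeq\sup\Bigl\{\sum_y\E\,t_y(X)\Tr V_XM_y \Bigm| M\text{ is a POVM},\ t_y\in\cT_\eta\Bigr\},
\end{align*}
and put $\beta(\eta)\defeq\beta(\eta|W)$. As functions of $V$, both $P(N,L|V)$ and $\beta(\eta|V)$ are monotone, subadditive and positively homogeneous, and both are at most $\E\Tr V_X$.

We need two dual expressions. Since $T_x=0$ satisfies the constraint $\E\,T_X\le\eta I$ strictly, Lagrange duality gives
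\begin{align}
\gamma(\eta)=\min_{Z\ge0}\bigl[\eta\Tr Z+\E\Tr(W_X-Z)_+\bigr], \label{dual1}
\end{align}
where $(\cdot)_+$ is the positive part. Further, for any compact set $\cA$ of positive semidefinite matrices,
\begin{align}
\sup_{M,\ A_y\in\cA}\sum_y\Tr A_yM_y=\min\{\Tr\Gamma\mid\Gamma\ge A\text{ for all }A\in\cA\}. \label{dual2}
\end{align}
For finite $\cA$, this is the duality theorem of state discrimination \cite{YKL}. The compact case follows by applying it to an $\epsilon$-net, adding $\epsilon I$ to $\Gamma$, and taking a limit point as $\epsilon\to0$.

Two facts are proved in the subsections below. First, $\gamma$ and $\beta$ describe unique and blind decoding:
\begin{align}
\gamma(1/N)\le(e+\log d)P(N,1),\qquad \Pbl(N,L)\le\beta(L/N)\le2\Pbl(N,L). \label{oper}
\end{align}
Second, if a matrix $Z$ satisfies $0\le V_x\le Z$ for all $x$, then
\begin{align}
P(N,L|V)\le K\Bigl[\frac{\Tr Z}{N}+\beta(L/N|V)\Bigr]. \label{key}
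\end{align}

Assuming these, let $Z$ attain the minimum in (\ref{dual1}) for $\eta=1/N$. Put $\Delta_x\defeq(W_x-Z)_+$ and $\Omega_x\defeq Z+\Delta_x$, so that $W_x\le\Omega_x$. With inverses taken on supports, define
\begin{align*}
F_x\defeq Z\Omega_x^{-1}W_x^{1/2},\qquad G_x\defeq\Delta_x\Omega_x^{-1}W_x^{1/2},\qquad V_x\defeq F_xF_x^* .
\end{align*}
Then $F_x+G_x=W_x^{1/2}$. Since $W_x\le\Omega_x$ and $Z\le\Omega_x$, we have $V_x\le Z\Omega_x^{-1}Z\le Z$. In the same way, $G_xG_x^*\le\Delta_x$. For any matrices $F,G$ and any $c>0$,
\begin{align}
(F+G)(F+G)^*\le(1+c^{-1})FF^*+(1+c)GG^* . \label{split}
\end{align}
We apply this with $c=1$ to $W_x^{1/2}=F_x+G_x$ and to $F_x=W_x^{1/2}-G_x$, and find
\begin{align*}
W_x\le2V_x+2\Delta_x,\qquad V_x\le2W_x+2\Delta_x .
\end{align*}
Hence, by (\ref{key}) and $K\ge4$,
\begin{align}
P(N,L)&\le2P(N,L|V)+2\E\Tr\Delta_X\nonumber\\
&\le2K\Bigl[\frac{\Tr Z}N+2\beta(L/N)+2\E\Tr\Delta_X\Bigr]+2\E\Tr\Delta_X\nonumber\\
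&\le5K\bigl[\gamma(1/N)+\beta(L/N)\bigr]. \label{main}
\end{align}
Together with (\ref{oper}), this proves Theorem \ref{t1}.

\subsection{Proof of (\ref{oper})}
Let $\{T_x\}$ attain $\gamma(1/N)$. We round it to a decoder by the matrix Chernoff method of \cite{AW}; a rounding of this type appears in \cite{FSS}. Put $M_i=T_{x_i}/\max\{1,\|\sum_jT_{x_j}\|\}$, and complete these matrices to a POVM. The denominator is at most $1+U_i$, where $U_i\defeq\|\sum_{j\ne i}T_{x_j}\|$ is independent of $x_i$. We use the Golden--Thompson inequality $\Tr e^{H+A}\le\Tr e^He^A$ and the bound
\begin{align}
e^A\le I+(e-1)A\qquad(0\le A\le I). \label{chord}
\end{align}
Applying them to one codeword at a time, we obtain
\begin{align*}
\E\,U_i\le\log\E\Tr\exp\sum_{j\ne i}T_{x_j}\le\log\Bigl[d\Bigl(1+\frac{e-1}N\Bigr)^{N-1}\Bigr]\le\log d+e-1 .
\end{align*}
By Jensen's inequality, $P(N,1)\ge\gamma(1/N)\,\E\frac1{1+U_1}\ge\gamma(1/N)/(e+\log d)$.

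Next, suppose that a blind decoder outputs the list $S(y,\varphi)$ on the outcome $y$. The function $t_y(x)=\frac1N\sum_i\Pr\{i\in S(y,\varphi)\mid x_i=x\}$ belongs to $\cT_{L/N}$, and the success probability is $\sum_y\E\,t_y(X)\Tr W_XM_y$. Thus $\Pbl(N,L)\le\beta(L/N)$.

Conversely, let $M$ and $t_y\in\cT_{L/N}$ be given. On the outcome $y$, mark each message $i$ independently with probability $t_y(x_i)$. If more than $L$ messages are marked, keep $L$ of them at random. Given $y$ and the transmitted codeword, the number $U$ of marked wrong messages has mean at most $L$. A marked true message is therefore kept with probability
\begin{align*}
\E\min\Bigl\{1,\frac L{1+U}\Bigr\}\ge\E\frac L{L+U}\ge\frac12 .
\end{align*}
This gives $\beta(L/N)\le2\Pbl(N,L)$.

\subsection{Proof of (\ref{key}): Reduction to Counting}
By (\ref{dual2}), there is a matrix $\Gamma\ge0$ with $\Tr\Gamma=\beta(L/N|V)$ and $\E\,t(X)V_X\le\Gamma$ for all $t\in\cT_{L/N}$. Put
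\begin{align*}
\omega\defeq\frac ZN+\Gamma,\qquad A_x\defeq\frac1N\omega^{-1/2}V_x\omega^{-1/2}.
\end{align*}
The support of $\omega$ contains that of every $V_x$, and
\begin{align}
0\le A_x\le I,\qquad N\,\E\,t(X)A_X\le I\quad(t\in\cT_{L/N}). \label{norm}
\end{align}
For a code $\varphi$, let $\Theta\defeq\max_{|S|=L}\|\sum_{i\in S}A_{x_i}\|$. Then $\frac1N\sum_{i\in S}V_{x_i}\le\Theta\omega$ for every list $S$. Hence every POVM satisfies
\begin{align*}
\frac1N\sum_S\sum_{i\in S}\Tr V_{x_i}M_S\le\Theta\sum_S\Tr\omega M_S=\Theta\Tr\omega ,
\end{align*}
and it is enough to show that $\E\,\Theta\le K$.

For $0<a\le1$, let $J(a)$ be the maximum of $|\{i\mid\Tr\rho A_{x_i}\ge a\}|$ over all states $\rho$. The maximizing state may depend on the code. In the next subsection, we show that
\begin{align}
\E\,J(a)\le\frac\kappa a\qquad\text{for } \frac4L<a\le1. \label{count}
\end{align}
For any state $\rho$ and any list $S$,
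\begin{align*}
\sum_{i\in S}\Tr\rho A_{x_i}=\int_0^1|\{i\in S\mid\Tr\rho A_{x_i}\ge a\}|\,da\le\int_0^1\min\{L,J(a)\}\,da .
\end{align*}
The right side does not depend on $\rho$ or $S$, so it bounds $\Theta$. The range $a\le4/L$ contributes at most $4$. By (\ref{count}), the remaining range contributes at most $\kappa\log L$ in expectation. Thus $\E\,\Theta\le K$.

\subsection{Proof of (\ref{count})}
We first consider a fixed state $\sigma$, and put $B\defeq\{x\mid\Tr\sigma A_x\ge a/4\}$. If $p(B)>L/N$, the function $t=\frac{L}{Np(B)}1_B$ belongs to $\cT_{L/N}$. Then (\ref{norm}) gives $La/4\le1$, contrary to $a>4/L$. Hence $1_B\in\cT_{L/N}$, and (\ref{norm}) gives
\begin{align}
N\Pr\{\Tr\sigma A_X\ge a/4\}\le\frac4a . \label{fixed}
\end{align}

Next, we reduce all states to a small family. For a finite sequence $\mathbf j=(j_1,\ldots,j_k)$ in $\{1,\ldots,N\}$, possibly empty and possibly with repetitions, define
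\begin{align*}
H_{\mathbf j}\defeq\sum_{l=1}^kA_{x_{j_l}},\qquad\sigma_{\mathbf j}\defeq\frac{e^{H_{\mathbf j}}}{\Tr e^{H_{\mathbf j}}} .
\end{align*}
Put $m\defeq\lfloor\frac2a\log d\rfloor$. We claim that, for every code and every state $\rho$, there is a sequence $\mathbf j$ of length at most $m$ such that
\begin{align}
\Tr\rho A_{x_i}\ge a\ \Longrightarrow\ \Tr\sigma_{\mathbf j}A_{x_i}\ge a/4\qquad(i=1,\ldots,N). \label{compress}
\end{align}
Start from the empty sequence. As long as some index $i$ violates (\ref{compress}), append it to $\mathbf j$. By the Golden--Thompson inequality and (\ref{chord}), such a step increases $\log\Tr e^{H_{\mathbf j}}$ by at most
\begin{align*}
\log\Tr\sigma_{\mathbf j}e^{A_{x_i}}\le(e-1)\Tr\sigma_{\mathbf j}A_{x_i}\le\frac a2 .
\end{align*}
It increases $\Tr\rho H_{\mathbf j}$ by at least $a$. After $k$ steps, we therefore have
\begin{align*}
ka\le\Tr\rho H_{\mathbf j}\le\log\Tr e^{H_{\mathbf j}}\le\log d+\frac{ka}2 .
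\end{align*}
So the procedure stops after at most $m$ steps, which proves the claim.

Now let $U_{\mathbf j}$ be the number of indices $i$ that do not occur in $\mathbf j$ and satisfy $\Tr\sigma_{\mathbf j}A_{x_i}\ge a/4$. By (\ref{compress}), $J(a)\le m+\max_{\mathbf j}U_{\mathbf j}$, where the maximum runs over the at most $(N+1)^m$ sequences of length at most $m$. Fix such a sequence and condition on the codewords whose indices occur in it. Then $\sigma_{\mathbf j}$ is fixed, while the other codewords are still independent with distribution $p$. By (\ref{fixed}), $U_{\mathbf j}$ is conditionally binomial with mean at most $4/a$. Hence $\E\,e^{U_{\mathbf j}}\le e^{4(e-1)/a}\le e^{7/a}$, and
\begin{align*}
\E\,J(a)\le m+\log\sum_{\mathbf j}\E\,e^{U_{\mathbf j}}\le m\bigl(1+\log(N+1)\bigr)+\frac7a\le\frac\kappa a .
\end{align*}
This completes the proof of (\ref{count}), and hence of (\ref{key}) and Theorem \ref{t1}.

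\begin{rem}\label{r2}
The dependence on the dimension in Theorem \ref{t1} cannot be removed. Let $k\ge2$, $N=k^2$, $L=2k$ and $\cH=(\mathbb C^k)^{\otimes N^2}$. A letter consists of a uniformly chosen site and a unit vector $u$ drawn from a finite projective $2$-design. Its output is $|u\rangle\langle u|$ on that site and $I/k$ on all other sites.

With probability at least $1/2$, the codewords occupy distinct sites. The receiver can then test each codeword on its own site. The true one always passes, and fewer than $k$ wrong ones pass on average. Hence $P(N,L)\ge1/4$.

On the other hand, $W_x\le kI/d$ gives $P(N,1)\le1/k$. The design property gives $\E(d\Tr\rho W_X)^2\le2$ for every state $\rho$. By the Schwarz inequality, $\E\,t(X)W_X\le\sqrt{2\eta}\,I/d$ for $t\in\cT_\eta$, so $\Pbl(N,L)\le2/\sqrt k$. Thus (\ref{dich}) fails with any factor polynomial in $\log N$ alone.
\end{rem}

\section{Proof of the Exponent Formula}
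By (\ref{dich}), (\ref{oper}) and (\ref{main}), $P_n(N_n,L_n)$ equals $\gamma_n(1/N_n)+\beta_n(L_n/N_n)$ up to a factor polynomial in $n$. In the subsections below, we show that $\frac{-1}n\log\eta_n\to r$ implies
\begin{align}
\lim\frac{-1}n\log\beta_n(\eta_n)&=\xi_{\rm acc}(r), \label{eb}\\
\lim\frac{-1}n\log\gamma_n(\eta_n)&=\xi(r). \label{eg}
\end{align}
These two equations give (\ref{expo}).

We now check the positivity. The choice $\sigma=W_p$ shows that $\varlimsup_{\alpha\downarrow1}\tilde I_\alpha\le I(p,W)$. Hence $\xi(r)>0$ for $r>I(p,W)$. For the other exponent, write $\|f\|_q\defeq(\E|f(X)|^q)^{1/q}$ and
\begin{align*}
\psi_M(s)\defeq\log\sum_y\|\Tr W_XM_y\|_{1/(1-s)},\qquad\psi(s)\defeq\sup_M\psi_M(s)\qquad(0\le s\le1).
\end{align*}
The substitution $s=(\alpha-1)/\alpha$ gives $\xi_{\rm acc}(r)=\sup_{0<s<1}(sr-\psi(s))$. For $M_y\neq0$, the ratio $\ell_y(x)=\Tr W_xM_y/\Tr W_pM_y$ has mean $1$ and takes values in $[0,1/\min_xp(x)]$. The function $\ell^\alpha(\log\ell)^2$ is bounded on this interval for $1\le\alpha\le2$. Taylor's theorem therefore gives
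\begin{align*}
\|\ell_y\|_{1/(1-s)}=1+s\,\E\,\ell_y(X)\log\ell_y(X)+O(s^2),
\end{align*}
uniformly in $M$ and $y$. Averaging with the weights $\Tr W_pM_y$, we find $\psi_M(s)=sI_M+O(s^2)$ uniformly in $M$. Hence $\xi_{\rm acc}(r)>0$ for $r>\Iacc(p,W)$. Given (\ref{eb}) and (\ref{eg}), this completes the proof of Theorem \ref{t2}.

\subsection{Proof of (\ref{eb}): Blind Decoding}
The upper bound on $\beta_n$ is a tensorization argument in the spirit of King \cite{King}. Fix $0<s<1$, and apply (\ref{dual2}) to $\cA=\{\E f(X)W_X\mid f\ge0,\ \|f\|_{1/s}\le1\}$. By H\"older duality, its left side is $e^{\psi(s)}$. So there is $\Gamma\ge0$ with $\Tr\Gamma=e^{\psi(s)}$ such that the following holds for $n=1$:
\begin{align}
\E f(X^n)W^{(n)}_{X^n}\le\|f\|_{1/s}\,\Gamma^{\otimes n}\qquad\text{for all } f\ge0. \label{tensor}
\end{align}
For general $n$, put $g(x^{n-1})\defeq\|f(x^{n-1},\cdot)\|_{1/s}$. Averaging over the last letter bounds the left side by $\bigl(\E\,g(X^{n-1})W^{(n-1)}_{X^{n-1}}\bigr)\otimes\Gamma$. Since $\|g\|_{1/s}=\|f\|_{1/s}$, we obtain (\ref{tensor}) by induction. Every $t\in\cT_\eta$ has $\|t\|_{1/s}\le\eta^s$, and so
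\begin{align*}
\beta_n(\eta)\le\eta^se^{n\psi(s)} .
\end{align*}
Thus the lower limit in (\ref{eb}) is at least $\xi_{\rm acc}(r)$.

For the opposite inequality, take a POVM $M$ on $\cH$ and put $P_M(x,y)=p(x)\Tr W_xM_y$. For a distribution $Q(x,y)$ supported in the support of $P_M$, let
\begin{align*}
D_1\defeq D(Q\|P_M),\qquad D_2\defeq D(Q\|p\times Q_Y).
\end{align*}
Suppose first that $Q$ is an $n$-type. Measure each letter with $M$. Let $t_{y^n}(x^n)$ be $\min\{1,\eta_ne^{nD_2}\}$ when $(x^n,y^n)$ has joint type $Q$, and $0$ otherwise. For fixed $y^n$, this joint type has $p^n$-probability at most $e^{-nD_2}$, so $t_{y^n}\in\cT_{\eta_n}$. Under $P_M^n$, it has probability $e^{-nD_1-O(\log n)}$. Approximating a general $Q$ by types, we obtain
\begin{align}
\varlimsup\frac{-1}n\log\beta_n(\eta_n)\le\inf_{M,Q}\max_{0\le s\le1}\bigl[D_1+s(r-D_2)\bigr]. \label{types}
\end{align}
The set of pairs $(D_1,D_2)$ is convex. Indeed, the POVM $cM\oplus(1-c)M'$ on the disjoint union of two outcome sets, with the distribution $cQ\oplus(1-c)Q'$, realizes the convex combination of the two pairs. By the minimax theorem, we may exchange the infimum and the maximum in (\ref{types}). Moreover,
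\begin{align*}
sD_2-D_1=\sum_yQ_Y(y)\Bigl[\sum_xQ(x|y)\log\Tr W_xM_y-(1-s)D(Q(\cdot|y)\|p)-\log Q_Y(y)\Bigr].
\end{align*}
We maximize over $Q(\cdot|y)$ and then over $Q_Y$ by the Gibbs variational principle, and get $\max_Q(sD_2-D_1)=\psi_M(s)$. Hence the right side of (\ref{types}) is $\max_{0\le s\le1}(sr-\psi(s))$. As a finite-valued supremum of affine functions, $\psi$ is continuous on $[0,1]$. This maximum is therefore $\xi_{\rm acc}(r)$.

\subsection{Proof of (\ref{eg}): Unique Decoding}
The quantity $\gamma_n$ belongs to the composite testing problem studied by Hayashi \& Tomamichel \cite{HT}, and (\ref{eg}) is essentially their strong converse exponent. We include a derivation for all $r\ge0$ from the following known facts.
\begin{itemize}
\item[(a)] For $\alpha>1$, the sandwiched R\'enyi divergence is monotone under measurements, and $\tilde I_\alpha$ for the pair $(p^m,W^{(m)})$ equals $m\tilde I_\alpha$ \cite{Bei,HT}.
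\item[(b)] There are an invertible permutation-invariant state $\tau$ on $\cH^{\otimes m}$ and a number $g$, polynomial in $m$, such that $\tau$ has at most $g$ distinct eigenvalues and $\sigma\le g\tau$ for every permutation-invariant state $\sigma$ \cite{HT}.
\item[(c)] A pinching $\cE$ with $g$ projections satisfies $A\le g\,\cE(A)$ for $A\ge0$ \cite{Hay02}.
\item[(d)] Let $P\ll Q$ be distributions on a finite set, and let $r\ge0$. Among randomized tests accepted with probability at most $e^{-lr}$ under $Q^l$, the largest acceptance probability under $P^l$ has the exponent $\sup_{\alpha>1}\frac1\alpha[(\alpha-1)r-\log\sum_kP(k)^\alpha Q(k)^{1-\alpha}]$ \cite{MO}.
\end{itemize}

A feasible test for $\gamma_n(\eta)$ satisfies $\E\Tr\sigma^{\otimes n}T_{X^n}\le\eta$ for every state $\sigma$. By (a), $\gamma_n(\eta)^\alpha\eta^{1-\alpha}\le e^{n(\alpha-1)\tilde I_\alpha}$. Thus the lower limit in (\ref{eg}) is at least $\xi(r)$.

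Conversely, fix $m$ and let $\cE$ be the pinching by $\tau$. For $x\in\cX^m$, let $T_{x,k}$ be the spectral projection of $\tau^{-1}\cE(W^{(m)}_x)$ for the eigenvalue $k$. Put
\begin{align*}
Q(k)\defeq\E\Tr\tau T_{X^m,k},\qquad P(k)\defeq\E\Tr W^{(m)}_{X^m}T_{X^m,k}=kQ(k).
\end{align*}
By (c) and (a),
\begin{align*}
\sum_kP(k)^\alpha Q(k)^{1-\alpha}=\E\Tr\cE(W^{(m)}_{X^m})^\alpha\tau^{1-\alpha}\ge g^{-\alpha}e^{m(\alpha-1)\tilde I_\alpha}.
\end{align*}
The matrix $\E\,T_{X^m,k}$ is permutation invariant, so its norm is attained on an invariant state. By (b), $\E\,T_{X^m,k}\le gQ(k)I$.

Now apply the measurement $\{T_{x,k}\}_k$ to each of $l=\lfloor n/m\rfloor$ blocks, followed by a classical test whose acceptance probability under $Q^l$ is at most $\eta_ng^{-l}$. The result is feasible for $\gamma_n(\eta_n)$. The exponent in (d) is continuous in $r$, so the upper limit in (\ref{eg}) is at most $\xi(r)+\frac2m\log g$. Letting $m\to\infty$ proves (\ref{eg}).

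\section{Proof of the Second-Order Converse}
Here we prove the upper bound in Theorem \ref{t3}. The factor $K$ in (\ref{main}) is too large for this purpose, so we apply (\ref{key}) to a finer truncation. We write $x$ for $x^n$ and $W_x$ for $W^{(n)}_{x^n}$.

Let $W_p^{\otimes n}=\sum_\mu\mu\Pi_\mu$ be the spectral decomposition. It has $\nu\le(n+1)^d$ terms, and we denote its pinching by $\cE$. Put $\theta\defeq N_n/(\nu n^4)$ and
\begin{align*}
F_x\defeq\sum_\mu\Pi_\mu W_x^{1/2}\{W_x\le\theta\mu\},\qquad
G_x\defeq\sum_\mu\Pi_\mu W_x^{1/2}\{W_x>\theta\mu\},
\end{align*}
where the braces denote spectral projections of $W_x$. Then $F_x+G_x=W_x^{1/2}$. By the pinching inequality (c),
\begin{align*}
V_x\defeq F_xF_x^*\le\nu\sum_\mu\Pi_\mu W_x\{W_x\le\theta\mu\}\Pi_\mu .
\end{align*}
The right side is at most $\nu\theta W_p^{\otimes n}$, and it is also at most $\nu\,\cE(W_x)$. The pinching can be absorbed into the POVM in the definition of $\beta$. Hence (\ref{key}) yields
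\begin{align*}
P_n(N_n,L_n|V)\le K_n\bigl[n^{-4}+\nu\beta_n(L_n/N_n)\bigr].
\end{align*}
By assumption, $\varliminf\frac1n\log(N_n/L_n)>\Iacc(p,W)$. So $\beta_n(L_n/N_n)$ is exponentially small, by (\ref{eb}) and the monotonicity of $\beta_n$. Since $K_n=O(n^3)$, we obtain $P_n(N_n,L_n|V)\to0$.

It remains to evaluate
\begin{align}
\E\Tr G_XG_X^*=\E\sum_\mu\Tr\Pi_\mu W_X\{W_X>\theta\mu\}. \label{tail}
\end{align}
For a single letter $x$, let $(w_{x,j},e_{x,j})$ and $(\mu_k,f_k)$ be the eigenvalues and eigenvectors of $W_x$ and $W_p$. Following Nussbaum \& Szko{\l}a \cite{NS}, give the triple $(x,j,k)$ the probability $p(x)w_{x,j}|\langle e_{x,j}|f_k\rangle|^2$. The variable $\log(w_{x,j}/\mu_k)$ then has mean $I(p,W)$ and variance $v$. In the product eigenbases, (\ref{tail}) is the probability that a sum of $n$ independent copies of this variable exceeds
\begin{align*}
\log\theta=nI(p,W)+z\sqrt{nv}+o(\sqrt n).
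\end{align*}
By the central limit theorem, it tends to $1-\Phi(z)$. Finally, (\ref{split}) gives
\begin{align*}
P_n(N_n,L_n)\le(1+c^{-1})P_n(N_n,L_n|V)+(1+c)\,\E\Tr G_XG_X^* .
\end{align*}
Letting $n\to\infty$ and then $c\downarrow0$ proves Theorem \ref{t3}.

\begin{rem}
When $v=0$, the transition can be much sharper. Take the four BB84 states with the uniform distribution, for which $I(p,W)=\log2$ and $\Iacc(p,W)=\frac12\log2$ \cite{DHLST}. By (\ref{hn}) with $T_x=W_x$, a random code with $\lfloor2^n/n\rfloor$ codewords is uniquely decodable with error tending to $0$. With $n^42^n$ codewords, (\ref{key}) with $V=W$ and $Z=I$ shows that the success probability tends to $0$ even for lists of size $2^{(1/2-\delta)n}$, for any fixed $\delta>0$.
\end{rem}

\section{Concluding remark}
The converse in \cite{Hay} uses only that the matrices $Y_i=\sum_{S\ni i}M_S$ lie between $0$ and $I$ and sum to $LI$. In our notation, it gives $P(N,L)\le\gamma(L/N)$. The bound (\ref{main}) also uses that all $Y_i$ come from one measurement. For a random code, this requirement splits the testing problem into two: $\gamma(1/N)$, in which the list plays no role, and $\beta(L/N)$, in which the measurement does not know the code. The step that separates them is (\ref{compress}).

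Theorem \ref{t1} needs no product structure. It therefore applies, with polynomial factors, to channels with memory and to arbitrary codeword distributions, as long as $\log N$ and $\log d$ grow polynomially. We have not optimized these factors, although Remark \ref{r2} shows that some power of $\log d$ is necessary. The independence of the codewords is essential to our proof, and we do not know whether (\ref{jump}) also holds for random linear codes.

\end{document}
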